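\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Uniformly Accurate Survival-Time Bounds for Robust Optimization Over
Time under Isotropic Gaussian Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Robust Optimization Over Time (ROOT), a solution stays in service until
environmental changes push its quality below a threshold. Under isotropic
Gaussian dynamics, its survival time is the exit time of a \(d\)-dimensional
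Gaussian random walk with step size \(\sigma\) from a ball of radius
\(\delta\). Novoa-Hern\'andez recently bounded the mean of this time and
identified its order \(\sigma^{-2}\). Corrected diffusion approximations give
the mean with an error \(o(\sigma^{-1})\) when the dimension and the starting
point are fixed. This paper gives an explicit formula whose absolute error is
at most \(\min\{1/d,\,2\sigma/\delta\}\), for every dimension, volatility,
radius, and acceptable starting point. The error never exceeds one
environmental change, and it vanishes as the noise decreases or the dimension
grows, at any relative speed. The formula also locates a transition at
\(\delta/\sigma\asymp d^{3/4}\), where the expected lifetime turns from a
smooth function of the safety margin into a staircase, and it gives the shape
of that transition. The proof compares the sphere with a flat boundary through
an exact identity for the crossing time modulo one.
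\end{abstract}

\noindent\textbf{Keywords:} robust optimization over time; survival time;
Gaussian random walk; Bessel process; Wiener--Hopf factorization

\section{Introduction}\label{sec:introduction}

When an objective function changes over time, replacing the solution in use
after each change can cost more than it gains. Robust Optimization Over Time
(ROOT) therefore asks for solutions that remain good enough in several
successive environments \citep{yu2010}. A standard criterion is the
\emph{survival time} \(\tau\), which counts the changes until a deployed
solution first violates a quality threshold \citep{fu2015}.

\citet{novoa2026} studied this criterion when the optimum follows an isotropic
Gaussian random walk in \(\mathbb R^d\). With volatility \(\sigma\), tolerance
\(\delta\), and deployment error \(\epsilon_0<\delta\), the main result of that
paper is \(L\le\E[\tau]\le U\), where
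\begin{equation}
 L=\max\Bigl\{1,\frac{\delta^2-\epsilon_0^2}{d\sigma^2}\Bigr\},\qquad
 U=\inf_{n\ge1}n\Bigl(1+\frac{r_n(\epsilon_0)}{1-r_n(0)}\Bigr),
 \label{eq:old}
\end{equation}
and \(r_n(\epsilon)\) is the probability that the walk started at distance
\(\epsilon\) from the centre is in the ball at step \(n\). These bounds show that
\(\E[\tau]=\Theta(\sigma^{-2})\) for small noise and that \(\E[\tau]\to1\) as
\(d\to\infty\). They can be far apart, however. In one planar example of
\citep{novoa2026} the interval is \([37.5,\,123.6]\), and no horizon inside it
can be guaranteed or excluded.

Boundary-crossing theory gives finer information in particular limits.
\citet{siegmund1979} showed that observing Brownian motion at integer times
acts, to first order, like moving the boundary outward by
\(\beta=-\zeta(1/2)/\sqrt{2\pi}=0.5825\ldots\). On the line,
\citet{lotov1996} expanded the mean exit time of a Gaussian walk from a long
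interval, and complete small-drift series for ladder heights and maxima are
known \citep{chang1997,janssen2007}. \citet{gobet2010} proved the boundary
shift for diffusions in smooth domains. For fixed \(d\), \(\delta\), and
\(\epsilon_0\), their correction takes the form
\(\E[\tau]=(\delta^2-\epsilon_0^2+2\beta\delta\sigma)/(d\sigma^2)
+o(\sigma^{-1})\). \citet{keener2013} obtained first-order corrections for
general one-dimensional walks and curved boundaries. Such expansions do not
certify a horizon at given parameter values, and they do not let the dimension
grow. Inequalities of Lorden type \citep{lorden1970,kalimulina2026} hold at
finite parameter values, but they bound the overshoot of a one-dimensional walk
without identifying it.

This paper proves that an explicit quantity \(M\) satisfies
\[
 \bigl|\E[\tau]-M\bigr|\le\min\Bigl\{\frac1d,\frac{2\sigma}{\delta}\Bigr\}
\]
with no restriction on the parameters (Theorem~\ref{thm:main}). To our
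knowledge, no earlier approximation of \(\E[\tau]\) has an absolute error that
is bounded, let alone vanishing, uniformly in the dimension, the radius, and
the starting point.

We embed the walk in a Brownian motion and write \(\tau\) as the first crossing
time of the sphere plus a delay. The mean delay depends on the \emph{phase} of
the crossing, that is, on the time left until the next observation. This
viewpoint is known for flat boundaries: the phase appears in the limit theorems
of \citet{dieker2017}, and time-periodic boundary layers in the matched
expansions of \citet{howison2007}. Our treatment of the flat problem uses the
factorization method, as in \citep{lotov1996}, and we sum one-step defects of a
trial function, as in \citep{gobet2010,keener2013}. The new step is to choose a
trial function for the sphere with the same boundary flux as the flat solution.
Its total defect is then an average of terms whose size can be computed from
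Brownian excursions in every dimension.

Section~\ref{sec:model} sets up the model and the comparison.
Section~\ref{sec:results} proves the bounds and derives the asymptotic regimes.
Section~\ref{sec:numerics} illustrates their effect on deployment decisions,
and Section~\ref{sec:conclusion} discusses their limits.

\section{ROOT deployment model and boundary delay}\label{sec:model}

This section describes the phase at which the sphere is first crossed, computes
the delay at a flat boundary, and proves the identities that carry this delay
over to the sphere.

We write \(\hat f(\lambda)=\int_0^\infty e^{-\lambda t}f(t)\,dt\) and
\((f*h)(s)=\int_0^sf(s-t)h(t)\,dt\). We put \(\lambda_k=2\pi ik\), and the
Fourier coefficients of a \(1\)-periodic function are
\(f_k=\int_0^1e^{-\lambda_ks}f(s)\,ds\). Further, \(\osc f=\sup f-\inf f\),
\(\{t\}\) is the fractional part of \(t\), and \(\Phi\) is the standard normal
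distribution function, extended to an entire function. Square roots are
principal. Standard facts on the Bessel functions \(J_\nu,I_\nu,K_\nu\) are
taken from \citep{watson1944}, and those on Brownian motion and Bessel
processes from \citep{borodin2002}.

\subsection{Deployment model and crossing phase}

We use the model of \citep{novoa2026}. The optimum \(c_n\in\mathbb R^d\) has
independent \(\mathcal N(0,\sigma^2I_d)\) increments, the deployed solution
\(x\) is fixed, \(\epsilon_0=\lVert x-c_0\rVert<\delta\), and
\[
 \tau=\inf\{n\ge1:\lVert x-c_n\rVert>\delta\}.
\]
A step longer than \(2\delta\) forces an exit, so \(\E[\tau]<\infty\). Set
\begin{equation}
 R=\frac\delta\sigma,\quad r=\frac{\epsilon_0}\sigma,\quad \nu=\frac d2,\quad
 \theta=\frac d{2R},\quad \eta=\frac1{2R},\quad m=\frac{R^2-r^2}d.
 \label{eq:parameters}
\end{equation}
Let \(\rho_t\) be the norm of a standard Brownian motion in \(\mathbb R^d\). It
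starts at \(r\) unless a subscript on \(\E\) or \(\Pr\) says otherwise. We may
take \(\tau=\inf\{n\ge1:\rho_n>R\}\). The crossing time and its phase are
\[
 T=\inf\{t\ge0:\rho_t=R\},\qquad S=\lceil T\rceil-T,
\]
and \(\E[T]=m\). Let \(z_1<z_2<\cdots\) be the positive zeros of \(J_{\nu-1}\).
The function \(\varphi_\lambda(y)=\E_y[e^{-\lambda T}]\) is given, for
\(y\le R\) and \(\re\lambda\ge0\), by
\begin{equation}
 \varphi_\lambda(y)
 =\frac{{}_0F_1(;\nu;\lambda y^2/2)}{{}_0F_1(;\nu;\lambda R^2/2)}
 =\prod_{n\ge1}\frac{z_n^2+2\lambda y^2}{z_n^2+2\lambda R^2}.
 \label{eq:product}
\end{equation}
The law of the phase is therefore described by
\begin{equation}
 \chi_k:=\E[e^{\lambda_kS}]=\E[e^{-\lambda_kT}]
 =\frac{{}_0F_1(;\nu;\pi ikr^2)}{{}_0F_1(;\nu;\pi ikR^2)},
 \qquad k\in\mathbb Z.
 \label{eq:chi}
\end{equation}

\begin{lemma}[Decay of the phase coefficients]\label{lem:phase}
The time \(T\) has a density, and
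\[
 |\chi_k|\le e^{-\Lambda\sqrt{|k|}},\qquad
 \Lambda=\frac{R^4-r^4}{6(R+d)^3}.
\]
\end{lemma}

\begin{proof}
Bessel zeros increase with the order, the zeros of orders differing by one
interlace, and those of \(J_{1/2}\) are \(\pi n\). Hence
\(z_n\le\pi(n+d-1)\). Let \(k\ge1\) be real and \(q=\sqrt{4\pi k}\). By
\eqref{eq:product},
\[
 -\log\bigl|\E[e^{-2\pi ikT}]\bigr|
 =\frac12\sum_n\log\frac{z_n^4+q^4R^4}{z_n^4+q^4r^4}
 \ge\frac12\sum_n\frac{q^4(R^4-r^4)}{(z_n+qR)^4}
 \ge\frac{q^4(R^4-r^4)}{6\pi(\pi d+qR)^3}.
\]
Since \(q\ge\pi\sqrt k\ge\pi\), this is at least \(\Lambda\sqrt k\). In
particular, the characteristic function of \(T\) is integrable.
\end{proof}

\subsection{Delay at a flat boundary}

On the sphere, the process \((\rho_t^2-R^2)/(2R)\) has drift \(\theta\) and unit
diffusion coefficient. Our reference process is therefore a one-dimensional
Brownian motion \(X_t\) with drift \(\theta\) and \(X_0=0\). Let \(p_t\) be the
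density of \(X_t\), and set
\begin{gather*}
 \gamma(\lambda)=\sqrt{\theta^2+2\lambda},\qquad
 \gamma_k=\sqrt{\theta^2+4\pi ik},\qquad
 \varpi(t)=(2\pi t^3)^{-1/2},\\
 Q_\theta(t)=e^{-\theta^2t/2},\qquad
 N_\theta(t)=\frac12\int_t^\infty Q_\theta\,\varpi .
\end{gather*}
The identity \(\int_0^\infty(1-e^{-\lambda t})\varpi(t)\,dt=\sqrt{2\lambda}\)
gives
\begin{equation}
 \frac{2\lambda}{\gamma\pm\theta}\pm\theta=\gamma
 =\int_0^\infty(1-e^{-\lambda t}Q_\theta)\,\varpi\,dt,
 \qquad \hat N_\theta=\frac1{\gamma+\theta}.
 \label{eq:flat-exponent}
\end{equation}

For \(x\ge0\) and \(0<s\le1\), let
\[
 u(x,s)=\E\bigl[\inf\{t\in\{s,s+1,s+2,\ldots\}:X_t>x\}\bigr].
\]
Put \(u(x)=u(x,1)\) for \(x\ge0\) and \(u(x)=0\) for \(x<0\), so that \(u\) is
non-decreasing and right-continuous. The \emph{delay} \(g\) and the \emph{flux}
\(j\ge0\) are
\[
 g(s)=u(0,s),\qquad j(s)=\int_{[0,\infty)}p_s(-y)\,du(y),\qquad 0<s\le1,
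\]
both extended with period one.

\begin{lemma}[Delay and flux]\label{lem:flat}
We have \(0\le u(x,s)\le1+(x+0.8)/\theta\). The flux is integrable over a
period, and
\begin{gather}
 g(s)=s+(N_\theta*j)(s)\qquad(0<s\le1),\label{eq:flat-outside}\\
 j_0=1/\theta,\qquad j_k=-(\gamma_k-\theta)g_k\quad(k\ne0).
 \label{eq:flat-inside}
\end{gather}
\end{lemma}

\begin{proof}
The normal law has a decreasing mean residual life. For \(y\ge0\) and
\(t\le1\), this gives
\[
 \E[X_t-y\mid X_t>y]\le\E[X_t\mid X_t>0]\le\E[X_t\mid X_t>\theta t]
 \le\theta+\sqrt{2/\pi}.
\]
Decomposing according to the crossing step, we see that the mean overshoot is
at most \(\theta+0.8\). Wald's identity yields the bound on \(u(x,s)\).

Conditioning on the first observation gives
\begin{equation}
 u(x,s)=s+\E[u(x-X_s)]=s+\int_{[0,\infty)}\Pr(X_s\le x-y)\,du(y).
 \label{eq:first-step}
\end{equation}
For \(y\ge0\), the Laplace transforms in \(s\) of \(p_s(-y)\) and
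\(\Pr(X_s\le-y)\) are \(e^{-(\gamma+\theta)y}/\gamma\) and
\(e^{-(\gamma+\theta)y}/(\gamma(\gamma+\theta))\). The second function is thus
the convolution of the first with \(N_\theta\). Taking \(x=0\) in
\eqref{eq:first-step} proves \eqref{eq:flat-outside}.

The hitting time \(T_x\) of \(x>0\) by \(X\) has mean \(x/\theta\) and Laplace
transform \(e^{-(\gamma-\theta)x}\). By the strong Markov property,
\begin{equation}
 u(x,s)=x/\theta+\E[g(s-T_x)].
 \label{eq:flat-markov}
\end{equation}
The \(k\)th Fourier coefficient of \(u(x,\cdot)\) is therefore
\((x/\theta)\mathbf 1_{k=0}+g_ke^{-(\gamma_k-\theta)x}\). Since \(u\) grows at
most linearly, \eqref{eq:first-step} shows that
\(\partial_xu(x,s)=\int p_s(x-y)\,du(y)\) is \(O(s^{-1/2})\) uniformly in
\(x\in[0,1]\), and that it tends to \(j(s)\) as \(x\downarrow0\).
Differentiating the Fourier coefficients and letting \(x\downarrow0\) proves
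\eqref{eq:flat-inside}.
\end{proof}

The coefficients of \(g\) can be written in terms of
\[
 G(z)=\exp\Bigl(\sum_{n\ge1}\frac{\Phi(-z\sqrt n)}n\Bigr),\qquad
 c(\theta)=\frac12-\frac12\int_0^\infty
 \Bigl\{\frac t{\theta^2}\Bigr\}(1-e^{-t/2})\,\varpi(t)\,dt .
\]
The next lemma is a residue computation of a classical kind. In particular,
\(\theta g_0\) is the limiting mean overshoot studied in
\citep{siegmund1979,lotov1996,chang1997}.

\begin{lemma}[Coefficients of the delay]\label{lem:coefficients}
For \(k\ne0\),
\begin{equation}
 g_0=\frac\beta\theta+c(\theta),\qquad
 g_k=-\frac{G(\theta)}{G(\gamma_k)\,\gamma_k(\gamma_k-\theta)},\qquad
 |g_k|\le\frac{(1+1.6/\theta)(1+\theta/|\gamma_k|)}{4\pi|k|}.
 \label{eq:coefficients}
\end{equation}
Moreover, \(|\Phi(-\gamma_k\sqrt n)|\le\Phi(-\theta\sqrt n)\) and
\(\frac14\le c(\theta)\le\frac12\), with \(c(0+)=\frac14\) and
\(c(\infty)=\frac12\).
\end{lemma}

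\begin{proof}
Since \(\re\gamma_k\ge\sqrt{2\pi|k|}\), equation \eqref{eq:flat-markov} and
Parseval's identity give
\(u(x)=x/\theta+\sum_kg_ke^{-(\gamma_k-\theta)x}\) for \(x>0\). In
\(\hat u(z)\), the integral over \([0,1]\) is entire and the integral over
\([1,\infty)\) can be taken term by term. Hence \(\hat u(z)-1/(\theta z^2)\)
extends meromorphically to \(\mathbb C\), with residue \(g_k\) at
\(\theta-\gamma_k\).

Let \(H\) be the first positive value of the walk \((X_n)_{n\ge1}\), and let
\(\tau_-\) be its first time in \((-\infty,0]\). Splitting at ladder epochs
gives \(\hat u(z)=u(0)/(z(1-\E[e^{-zH}]))\). We use Spitzer's formula
\(u(0)=\exp\sum_n\Pr(X_n\le0)/n=G(\theta)\) and the Wiener--Hopf factorization
\citep[Chapters XII and XVIII]{feller1971}: for \(\re z=0\),
\begin{gather*}
 1-e^{z^2/2-\theta z}=(1-\E[e^{-zH}])\,\Xi(z),\\
 \Xi(z)=1-\E[e^{-zX_{\tau_-}};\tau_-<\infty]
 =\exp\Bigl(-\sum_{n\ge1}\frac1n\E[e^{-zX_n};X_n\le0]\Bigr).
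\end{gather*}
These identities extend analytically to \(\re z<\theta\), because
\(\Pr(H>y)\le u(0)\Pr(X_1>y)\) and \(\E[e^{-\theta X_n}]=e^{-n\theta^2/2}\).
Thus
\begin{equation}
 \hat u(z)=\frac{G(\theta)\,\Xi(z)}{z\,(1-e^{z^2/2-\theta z})}.
 \label{eq:uhat}
\end{equation}

At \(z=\theta-\gamma_k\) we have \(\re z\le0\) and
\(z^2/2-\theta z=\lambda_k\). Completing the square gives
\(\E[e^{-zX_n};X_n\le0]=\Phi(-\gamma_k\sqrt n)\). This proves the bound on
\(\Phi\) and shows that \(\Xi(z)=1/G(\gamma_k)\). The derivative of
\(1-e^{z^2/2-\theta z}\) at this point is \(\gamma_k\), and the formula for
\(g_k\) follows. Its bound follows from
\[
 G(\theta)|\Xi(z)|\le G(\theta)(2-\Xi(0))=2u(0)-1\le1+1.6/\theta
\]
and \(\gamma_k(\gamma_k-\theta)=4\pi ik/(1+\theta/\gamma_k)\).

Differentiation in \(t\) shows that \(\E[X_t^-]/t=N_\theta(t)\), and
\(\int_0^\infty N_\theta=1/(2\theta)\). Expanding \eqref{eq:uhat} at \(z=0\)
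therefore gives
\[
 \theta g_0=\frac{1+\theta^2}{2\theta}-\sum_{n\ge1}N_\theta(n)
 =\frac\theta2+\frac12\int_0^\infty\{t\}\,Q_\theta\,\varpi\,dt .
\]
The formula \(\zeta(1/2)=-\frac12\int_0^\infty\{t\}t^{-3/2}dt\) says that
\(\frac12\int_0^\infty\{t\}\varpi\,dt=\beta\). Subtracting this and rescaling
\(t\) yields the expression for \(g_0\). Finally, \((1-e^{-t/2})\varpi(t)\) is a
decreasing probability density. The mean of \(\{t/\theta^2\}\) under it thus
lies in \([0,\frac12]\). This mean tends to \(\frac12\) as \(\theta\to0\) and
to \(0\) as \(\theta\to\infty\).
\end{proof}

\subsection{Distance process and comparison identities}

For the sphere, the roles of \(\gamma-\theta\) and \(\gamma+\theta\) are played
by
\[
 \psi_-(\lambda)=\varphi_\lambda'(R-)
 =\sqrt{2\lambda}\,\frac{I_\nu}{I_{\nu-1}}(R\sqrt{2\lambda}),\qquad
 \psi_+(\lambda)=-\varphi_\lambda'(R+)
 =\sqrt{2\lambda}\,\frac{K_\nu}{K_{\nu-1}}(R\sqrt{2\lambda}).
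\]
The function \(\psi_-\) is meromorphic, with zeros and poles only on
\((-\infty,0]\). We compare the two models through the excursion form of the
Feynman--Kac formula; see \citep{jeanblanc1997} for this technique. Let \(e_t\)
be a Brownian excursion of length \(t\), realized as the norm of a
three-dimensional Brownian bridge. Let \(V(y)=(d^2-1)/(8y^2)\) for \(y>0\), and
define
\[
 Q_\pm(t)=\E\Bigl[\exp\Bigl(-\int_0^tV(R\pm e_t(s))\,ds\Bigr);\
 R\pm e_t>0\text{ on }[0,t]\Bigr].
\]

\begin{lemma}[Curvature kernels]\label{lem:kernels}
The functions
\[
 a(t)=\frac12\int_t^\infty(Q_+-Q_\theta)\,\varpi,\qquad
 b(t)=\frac12\int_t^\infty(Q_\theta-Q_-)\,\varpi
\]
satisfy
\begin{equation}
 0\le a\le a(0)=b(0)=\frac\eta2,\qquad \int_0^\infty(b')^-\le\eta .
 \label{eq:kernel-size}
\end{equation}
Both \(b\) and \(b'\) are integrable, and
\begin{equation}
 \hat a=\frac1{\psi_+}-\frac1{\gamma+\theta}\quad(\lambda>0),\qquad
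 \hat b=\frac1{\gamma-\theta}-\frac1{\psi_-}\quad(\re\lambda\ge0,\ \lambda\ne0).
 \label{eq:kernel-transform}
\end{equation}
\end{lemma}

\begin{proof}
Fix \(\lambda>0\). The functions \(v_-(y)=\sqrt y\,I_\nu(y\sqrt{2\lambda})\) and
\(v_+(y)=\sqrt y\,K_\nu(y\sqrt{2\lambda})\) solve \(\frac12v''=(\lambda+V)v\)
and vanish at \(0\) and at \(\infty\), respectively. Apply the Feynman--Kac
formula to a linear Brownian motion started at \(R\pm x\), killed at \(0\), and
stopped at \(R\). Without killing, the hitting time of \(R\) has density
\(xe^{-x^2/(2t)}\varpi(t)\). Given that it equals \(t\), the distance to \(R\)
is a three-dimensional Bessel bridge from \(x\) to \(0\). Hence
\[
 \frac1x\Bigl(1-\frac{v_\pm(R\pm x)}{v_\pm(R)}\Bigr)
 =\int_0^\infty\bigl(1-e^{-\lambda t}Q_\pm^x(t)\bigr)
 e^{-x^2/(2t)}\varpi(t)\,dt,
\]
where \(Q_\pm^x\) is defined like \(Q_\pm\), with this bridge in place of
\(e_t\). The bridge can be coupled to stay within \(x\) of \(e_t\), and
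\(\max e_t\) has no atoms, so \(Q_\pm^x\to Q_\pm\) as \(x\downarrow0\). For
\(x\le R/4\),
\[
 1-Q^x_\pm(t)\le tV(R/2)+\Pr(\max e_t>R/4)=O(t).
\]
Dominated convergence, together with the recurrences
\(I_\nu'(z)=I_{\nu-1}(z)-\nu I_\nu(z)/z\) and
\(K_\nu'(z)=-K_{\nu-1}(z)-\nu K_\nu(z)/z\), gives
\[
 \frac{2\lambda}{\psi_\pm}\pm(\theta-\eta)=\mp\frac{v_\pm'(R)}{v_\pm(R)}
 =\int_0^\infty(1-e^{-\lambda t}Q_\pm)\,\varpi\,dt .
\]
The functions \((Q_\pm-Q_\theta)\varpi\) are integrable. Subtracting
\eqref{eq:flat-exponent}, we obtain
\begin{equation}
 2\lambda\Bigl(\frac1{\psi_\pm}-\frac1{\gamma\pm\theta}\Bigr)
 =\pm\eta-\int_0^\infty e^{-\lambda t}(Q_\pm-Q_\theta)\,\varpi\,dt .
 \label{eq:difference}
\end{equation}
The left side tends to zero as \(\lambda\downarrow0\), because
\(\psi_+\ge\sqrt{2\lambda}\) and
\(\psi_-\sim\gamma-\theta\sim\lambda/\theta\). Thus \(a(0)=b(0)=\eta/2\), and
integration by parts turns \eqref{eq:difference} into
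\eqref{eq:kernel-transform} for \(\lambda>0\). Both \(Q_\theta(t)\) and
\(Q_-(t)\le\Pr(\max e_t<R)\) decay exponentially. So does \(b\), and the formula
for \(\hat b\) extends analytically.

Let \(\theta'=\sqrt{\theta^2-\eta^2}\), so that \(V(R)=\theta'^2/2\). Since
\(V\) is non-increasing, \(Q_-\le Q_{\theta'}\) and
\(Q_\theta\le Q_{\theta'}\le Q_+\). Hence \(a\) is non-negative and
non-increasing, and
\[
 \int_0^\infty(b')^-\le\frac12\int_0^\infty(Q_{\theta'}-Q_-)\,\varpi
 =\frac{\eta+\theta-\theta'}2\le\eta. \qedhere
\]
\end{proof}

Put \(N=N_\theta+a=\frac12\int_t^\infty Q_+\varpi\), so that
\(\hat N=1/\psi_+\). The next proposition is the main tool. It considers a
trial delay \(f+B\) and a trial flux \(J\) that satisfy the spherical version
of \eqref{eq:flat-inside} exactly. Their failure to satisfy the spherical
version of \eqref{eq:flat-outside} then passes to \(\E[\tau]\) without
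amplification, however long the walk survives.

\begin{proposition}[Comparison principle]\label{prop:comparison}
Let \(f,B,J\) be real, measurable, and \(1\)-periodic, with \(f,B\) bounded and
\(J\) integrable over a period. Suppose that their Fourier coefficients satisfy
\begin{equation}
 J_0=1/\theta,\qquad J_k=-\psi_-(\lambda_k)(f_k+B_k)\quad(k\ne0),
 \label{eq:matching}
\end{equation}
and that \(A(s)=s+(N*J)(s)-f(s)\) is bounded on \((0,1)\). Then
\[
 \inf_{(0,1)}A-\tfrac12\osc B\le\E[\tau]-m-\E[f(S)]
 \le\sup_{(0,1)}A+\tfrac12\osc B .
\]
\end{proposition}

\begin{proof}
Let \(h=f+B\). Define \(w(y)=\E_y[T+h(-T)]\) for \(y<R\) and \(w(y)=0\) for
\(y\ge R\). Then \(w\) is bounded and \(w(r)=m+\E[h(S)]\). For \(s>0\), put
\[
 \Gamma(s)=s+\E_R[w(\rho_s)]-h(s),\qquad D(s)=s+(N*J)(s)-h(s),\qquad
 F(s)=\Pr\nolimits_R(\rho_s>R).
\]
For a standard Gaussian vector \(Z\), we have
\(F(s)=\Pr(2RZ_1+\sqrt s\,\lVert Z\rVert^2>0)\). So \(F\) is the distribution
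function of a probability measure \(dF\) on \([0,\infty)\) with an atom
\(\frac12\) at zero.

\emph{Step 1: the defect on the boundary.} For \(\lambda>0\) and bounded \(q\),
the Green function of \(\rho\) gives
\begin{equation}
 \int_0^\infty e^{-\lambda s}\E_R[q(\rho_s)]\,ds
 =\frac{\langle q\rangle}{\psi_+(\lambda)+\psi_-(\lambda)},\qquad
 \langle q\rangle=2\int_0^\infty q(y)\varphi_\lambda(y)(y/R)^{d-1}dy .
 \label{eq:resolvent}
\end{equation}
In the ball, \(\frac12\Delta\varphi_\lambda=\lambda\varphi_\lambda\) and
\(\frac12\Delta(R^2-y^2)/d=-1\). Green's identity therefore yields, for all
\(k\in\mathbb Z\),
\[
 \langle\varphi_{\lambda_k}\mathbf 1_{y<R}\rangle
 =\frac{\psi_-(\lambda)-\psi_-(\lambda_k)}{\lambda-\lambda_k},\qquad
 \Bigl\langle\frac{(R^2-y^2)^+}d\Bigr\rangle
 =\frac1{\theta\lambda}-\frac{\psi_-(\lambda)}{\lambda^2}.
\]
The case \(k=0\) shows that \(dF\) has Laplace transform
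\(\psi_+/(\psi_++\psi_-)\). If \(h\) and \(J\) are trigonometric polynomials,
then \(w=(R^2-y^2)/d+\sum_kh_k\varphi_{\lambda_k}\) on \([0,R)\), and
\eqref{eq:matching} gives
\[
 \langle w\rangle=\hat J+\psi_-\,(\hat h-\lambda^{-2}).
\]
This identity holds in general. Indeed, the Fej\'er means of \(h\) and \(J\)
satisfy \eqref{eq:matching}, those of \(J\) converge in \(L^1(0,1)\), those of
\(h\) converge boundedly almost everywhere, and \(T\) has a density under each
\(\Pr_y\) with \(y<R\). Substitution in \eqref{eq:resolvent} gives
\[
 \hat\Gamma=\frac{\psi_+(\lambda^{-2}-\hat h)+\hat J}{\psi_++\psi_-}
 =\frac{\psi_+}{\psi_++\psi_-}\,\hat D .
\]
Consequently,
\begin{equation}
 \Gamma(s)=\int_{[0,s)}D(s-t)\,dF(t)\qquad\text{for almost every }s>0.
 \label{eq:defect}
\end{equation}

\emph{Step 2: summation along the walk.} Let \(y<R\). Apply the Markov property
at time \(1\) on \(\{T>1\}\), using the periodicity of \(h\), and at time \(T\)
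on \(\{T<1\}\). This gives
\begin{align*}
 1+\E_y[w(\rho_1)]-w(y)&=\E_y[\Gamma(1-T);T<1],\\
 \Pr\nolimits_y(\rho_1>R)&=\E_y[F(1-T);T<1].
\end{align*}
The measure
\(\Pi(ds)=\sum_{n\ge0}\E[\mathbf 1_{\tau>n}\Pr_{\rho_n}(1-T\in ds)]\) on
\((0,1)\) is finite and absolutely continuous. Sum the two identities over
\(y=\rho_0,\ldots,\rho_{\tau-1}\) and take expectations. The first sum
telescopes, with \(w(\rho_\tau)=0\). The second equals
\(\sum_n\Pr(\tau=n+1)\). Thus
\[
 \E[\tau]-w(r)=\int\Gamma\,d\Pi,\qquad \int F\,d\Pi=1 .
\]
Let \(\mu\) be the image of \(\mathbf 1_{t<s}\,\Pi(ds)\,dF(t)\) under
\((s,t)\mapsto s-t\). By the last display and \eqref{eq:defect}, \(\mu\) is a
probability measure on \((0,1)\) and \(\E[\tau]-w(r)=\int D\,d\mu\).

\emph{Step 3: the first crossing.} Since \(\{T>n\}\subset\{\tau>n\}\), the
measure \(\Pi\) dominates the law of \(S\). The atom of \(dF\) then gives
\(\mu=\frac12\Pr(S\in\cdot)+\frac12\mu'\) for a probability measure \(\mu'\).
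As \(D=A-B\), we conclude that
\[
 \E[\tau]-m-\E[f(S)]
 =\frac12\Bigl(\E[A(S)]+\int A\,d\mu'\Bigr)
 +\frac12\Bigl(\E[B(S)]-\int B\,d\mu'\Bigr). \qedhere
\]
\end{proof}

\section{Uniform survival-time bounds}\label{sec:results}

The bounds are expressed through \(W=\E[g(S)]\), the flat delay averaged over
the spherical phase. By Lemmas~\ref{lem:phase} and~\ref{lem:coefficients} and
Parseval's identity, \(W=\sum_kg_k\chi_k\), that is,
\begin{equation}
 W=\frac\beta\theta+c(\theta)
 -2\,G(\theta)\re\sum_{k\ge1}
 \frac{\chi_k}{G(\gamma_k)\,\gamma_k(\gamma_k-\theta)} .
 \label{eq:W}
\end{equation}
Lemma~\ref{lem:flat} gives \(0\le W\le1+0.8/\theta\). We apply
Proposition~\ref{prop:comparison} twice, first with the flat flux and then with
a flux corrected for curvature.

\subsection{A bracket from the flat boundary}

The flat flux has mass \(1/\theta\) per period and the curvature kernels have
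size \(\eta\). Their product is \(1/d\), whatever the radius.

\begin{theorem}[Flat-boundary bracket]\label{thm:flat}
For all \(d\ge1\), \(\sigma>0\), and \(0\le\epsilon_0<\delta\),
\begin{equation}
 m+W-\frac1{2d}\le\E[\tau]\le m+W+\frac1d .
 \label{eq:flat-bracket}
\end{equation}
\end{theorem}

\begin{proof}
Take \(f=g\), \(J=j\), and \(B(s)=\int_0^\infty b(t)j(s-t)\,dt\). The function
\(B\) is periodic and absolutely continuous, with
\(B'(s)=b(0)j(s)+\int_0^\infty b'(t)j(s-t)\,dt\). Since \(j\ge0\),
\eqref{eq:kernel-size} gives
\[
 \osc B\le\int_0^1(B')^-\le j_0\int_0^\infty(b')^-\le\frac\eta\theta=\frac1d .
\]
For \(k\ne0\), \eqref{eq:flat-inside} and \eqref{eq:kernel-transform} give
\(B_k=\hat b(\lambda_k)j_k=-g_k-j_k/\psi_-(\lambda_k)\), so
\eqref{eq:matching} holds. By \eqref{eq:flat-outside}, \(A=a*j\) on \((0,1)\).
Hence \(0\le A\le\eta/(2\theta)=1/(2d)\), and
Proposition~\ref{prop:comparison} applies.
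\end{proof}

Inserting \(W\le1+1.6R/d\) gives an upper bound that needs no special
functions:
\[
 \E[\tau]\le1+\frac{(\delta+\sigma)^2-\epsilon_0^2}{d\sigma^2}.
\]

\subsection{A curvature correction and the main bound}

The width of \eqref{eq:flat-bracket} does not shrink with the noise. To make it
shrink, we use the fact that \(\psi_-\) is closer to \(\gamma-\theta+\eta\) than
to \(\gamma-\theta\) when \(R\) is large.

\begin{lemma}[Bessel ratio]\label{lem:ratio}
For every \(k\ne0\),
\[
 \Bigl|\frac{\gamma_k-\theta+\eta}{\psi_-(\lambda_k)}-1\Bigr|
 \le\frac{3d}{4\pi|k|R^2}.
\]
\end{lemma}

\begin{proof}
By conjugation, assume \(k>0\). For \(x>0\), put
\[
 z=xe^{i\pi/4},\qquad \Omega=\sqrt{\nu^2+z^2},\qquad
 p=\frac{zI_\nu'(z)}{I_\nu(z)},\qquad \xi=\Omega-\tfrac12-p .
\]
Then \(\re\Omega\ge\max\{\nu,x/\sqrt2\}\) and \(\xi(0+)=-\frac12\). Also
\(p=\nu+2\sum_yz^2/(z^2+y^2)\), summed over the positive zeros of the Bessel
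function of order \(\nu\), so \(\re p\ge\nu\ge\frac12\). Bessel's equation reads
\(xp'=\Omega^2-p^2\), where the derivative is in \(x\). It follows that
\[
 x\xi'=\frac14-\frac{\nu^2}\Omega-\Bigl(\Omega+p-\frac12\Bigr)\xi .
\]
Both \(\frac14\) and \(\nu^2/\Omega\) lie in the disc with diameter
\([0,\nu]\). Therefore, wherever \(\xi\ne0\),
\[
 x|\xi|'\le\nu-\max\{\nu,x/\sqrt2\}\,|\xi| .
\]
The right side is negative when \(|\xi|>1\), so \(|\xi|\le1\) everywhere. When
\(x|\xi|\ge9d/4\), we then have \((x|\xi|)'\le1+d/2-9d/(4\sqrt2)<0\). Hence
\(x|\xi|\le9d/4\) everywhere.

Now let \(x=R\sqrt{4\pi k}\). Then \(R\gamma_k=\Omega\) and
\(R\psi_-(\lambda_k)=z^2/(p+\nu)\), so
\[
 \frac{\gamma_k-\theta+\eta}{\psi_-(\lambda_k)}-1
 =\frac{(\Omega-\nu+\frac12)(\Omega+\nu-\frac12-\xi)}{z^2}-1
 =\frac{\nu-\frac14-\xi\,(\Omega-\nu+\frac12)}{z^2}.
\]
Since \(|\Omega-\nu|\le x\), the last numerator has modulus at most
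\(\frac d2-\frac14+\frac{9d}4+\frac12\le3d\).
\end{proof}

\begin{theorem}[Uniform two-sided bound]\label{thm:main}
Let \(W\) be given by \eqref{eq:W}, and set
\begin{equation}
 M=\frac{\delta^2-\epsilon_0^2}{d\sigma^2}
 +\Bigl(1+\frac{\beta\sigma}{2(\delta+d\sigma)}\Bigr)W .
 \label{eq:M}
\end{equation}
For all \(d\ge1\), \(\sigma>0\), and \(0\le\epsilon_0<\delta\),
\begin{equation}
 \bigl|\E[\tau]-M\bigr|\le
 \varepsilon:=\min\Bigl\{\frac1d,\frac{2\sigma}\delta\Bigr\}.
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Write \(M=m+\kappa_*W\), where
\(\kappa_*=1+\beta/(2(R+d))=1+\beta\eta/(1+2\theta)\). We have
\[
 0\le(\kappa_*-1)W\le\frac{\beta\,(d+1.6R)}{2d\,(R+d)}\le\frac1{2d},
\]
so Theorem~\ref{thm:flat} gives \(|\E[\tau]-M|\le1/d\). It remains to prove the
bound \(2/R=4\eta\) when \(R\ge2d\). In this case
\(\eta\le\theta\le\frac14\).

\emph{Step 1: the corrected flux.} Let \(\omega=\theta g_0\) and
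\(\kappa=1/(1-\eta\omega)\). By Lemma~\ref{lem:coefficients},
\(\beta\le\omega\le\beta+\theta/2\le0.71\), and so \(1\le\kappa\le1.22\). Take
\[
 f=\kappa g,\qquad J=\kappa(j-\eta g),\qquad
 B(s)=\kappa\sum_{k\ne0}g_k
 \Bigl(\frac{\gamma_k-\theta+\eta}{\psi_-(\lambda_k)}-1\Bigr)e^{\lambda_ks}.
\]
The choice of \(\kappa\) and \eqref{eq:flat-inside} give \eqref{eq:matching}.
Since \(|\gamma_k|\ge\sqrt{4\pi}\), the bound in \eqref{eq:coefficients} yields
\(\theta|g_k|\le1.85\cdot1.08/(4\pi|k|)\le1/(2\pi|k|)\). By
Lemma~\ref{lem:ratio},
\begin{equation}
 \tfrac12\osc B\le\sup|B|
 \le\kappa\sum_{k\ne0}\frac{3d}{8\pi^2\theta R^2k^2}=\frac{\kappa\eta}2 .
 \label{eq:B-bound}
\end{equation}

\emph{Step 2: the defect.} By \eqref{eq:flat-outside} and
\(1-\kappa=-\kappa\eta\omega\), for \(0<s<1\),
\begin{equation}
 \frac{A(s)}\kappa=-\eta\omega s-\eta\int_0^s(s-t)N(t)\,dt
 +\bigl((a-\eta\,N*N_\theta)*j\bigr)(s).
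 \label{eq:A}
\end{equation}
Let \(N_0(t)=(2\pi t)^{-1/2}\). Since \(Q_\theta\le Q_+\le1\), we have
\(N_0-\theta/2\le N_\theta\le N\le N_0\). The integral in \eqref{eq:A} thus
lies between \(0\) and \(4/(3\sqrt{2\pi})<0.54\). Also \(N_0*N_0=\frac12\), so
on \((0,1)\),
\[
 0\le\tfrac12-N*N_\theta=(N_0-N)*N_0+N*(N_0-N_\theta)
 \le\theta\int_0^1N_0\le0.8\,\theta .
\]
For \(y\ge0\), we have
\(V(R+y)=\frac12(\theta^2-\eta^2)(1+2\eta y)^{-2}\), and hence
\(\theta^2/2-V(R+y)\le\eta^2/2+2\theta^2\eta y\). For \(t\le1\), we also have
\(\E[e_t(s)]\le\sqrt{3t}/2\le1\). It follows that
\(Q_+(t)-Q_\theta(t)\le t(\eta^2/2+2\theta^2\eta)\le t\eta\theta\). Thus, on
\((0,1)\),
\[
 0\le\frac\eta2-a\le\frac{\eta\theta}2\int_0^1t\,\varpi(t)\,dt
 \le0.4\,\eta\theta .
\]
Together these estimates give
\(-0.4\,\eta\theta\le a-\eta N*N_\theta\le0.8\,\eta\theta\). Since \(j\ge0\) and
\(j_0=1/\theta\), equation \eqref{eq:A} yields
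\(-1.65\,\kappa\eta\le A\le0.8\,\kappa\eta\). By \eqref{eq:B-bound} and
Proposition~\ref{prop:comparison},
\begin{equation}
 -2.7\,\eta\le\E[\tau]-m-\kappa W\le1.6\,\eta .
 \label{eq:kappa-bracket}
\end{equation}

\emph{Step 3: replacing \(\kappa\) by \(\kappa_*\).} From
\(\kappa=1+\eta\omega+\kappa\eta^2\omega^2\), we get
\[
 0\le\kappa-\kappa_*
 =\eta\Bigl(\omega-\beta+\kappa\eta\omega^2+\frac{2\beta\theta}{1+2\theta}\Bigr)
 \le\eta\theta\Bigl(1.12+\frac{1.17}{1+2\theta}\Bigr).
\]
Moreover, \(\theta W\le0.8+\theta\le\min\{1.05,\,0.8(1+2\theta)\}\). Hence
\(0\le(\kappa-\kappa_*)W\le2.2\,\eta\). With \eqref{eq:kappa-bracket}, this
gives \(-2.7\,\eta\le\E[\tau]-M\le3.8\,\eta\).
\end{proof}

The first term of \eqref{eq:M} is the mean lifetime under continuous
monitoring. The second is the time gained because quality is checked only at
environmental changes. The error does not depend on \(\epsilon_0\), so the
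theorem also covers deployments arbitrarily close to the threshold, where the
second term is the larger one.

\begin{remark}
Evaluating \(M\) requires no simulation. By \eqref{eq:coefficients},
\(|g_k|\le(1+1.6/\theta)/(2\pi|k|)\). Lemma~\ref{lem:phase} and comparison with
an integral show that dropping the terms \(k\ge n\) from \eqref{eq:W} changes
\(W\) by at most
\begin{equation}
 \frac{1+1.6/\theta}\pi\sum_{k\ge n}\frac{e^{-\Lambda\sqrt k}}k
 \le\frac{1+1.6/\theta}\pi
 \Bigl(\frac1n+\frac2{\Lambda\sqrt n}\Bigr)e^{-\Lambda\sqrt n}.
 \label{eq:truncation}
\end{equation}
\end{remark}

\subsection{Asymptotic regimes}

Since \(\varepsilon\le3/(R+d)\), Theorem~\ref{thm:main} determines \(\E[\tau]\)
up to \(o(1)\) whenever \(R+d\to\infty\). The form of the answer depends on how
much the crossing time fluctuates on the scale of one step. Rayleigh's sums
\(\sum z_n^{-2}=1/(2d)\) and \(\sum z_n^{-4}=1/(2d^2(d+2))\), inserted in
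\eqref{eq:product}, give
\[
 v:=\Var(T)=\frac{2(R^4-r^4)}{d^2(d+2)}.
\]
For fixed \(\epsilon_0/\delta\), this is of order one exactly when
\(\delta/\sigma\asymp d^{3/4}\).

\begin{proposition}[From a smooth law to a staircase]\label{prop:regimes}
Fix \(\epsilon_0/\delta\in[0,1)\), and consider any sequence of parameters with
\(d+\delta/\sigma\to\infty\).
\begin{enumerate}
\item[(a)] If \(v\to\infty\), then
\[
 \E[\tau]=\frac{(\delta+\beta\sigma)^2-\epsilon_0^2}{d\sigma^2}
 +c\Bigl(\frac{d\sigma}{2\delta}\Bigr)+o(1).
\]
\item[(b)] If \(v\to v_*\in(0,\infty)\), then
\[
 \E[\tau]=m+\frac12
 +\sum_{k\ge1}\frac{\sin(2\pi km)}{\pi k}\,e^{-2\pi^2k^2v_*}+o(1).
\]
\item[(c)] If \(v\to0\) and \(m\) stays bounded away from the integers, then
\(\E[\tau]=\lceil m\rceil+o(1)\).
\end{enumerate}
\end{proposition}

\begin{proof}
We have \(v\asymp R^4/d^3\) and \(\Lambda\asymp\min\{R,v\}\).

In case (a), \(R\to\infty\) and \(\Lambda\to\infty\). Moreover, \(1/\theta\le2\)
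if \(R\le d\), and \(1/\theta\le2R=O(\Lambda)\) otherwise. So
\eqref{eq:truncation} with \(n=1\) gives \(W=2\beta R/d+c(\theta)+o(1)\). Then
\[
 (\kappa_*-1)W=\frac{\beta^2R}{d(R+d)}+o(1)=\frac{\beta^2}d+o(1),
\]
and Theorem~\ref{thm:main} proves the claim.

In the other two cases \(d\to\infty\) and \(\theta\to\infty\), so
\(\E[\tau]=m+W+o(1)\) by Theorem~\ref{thm:flat}. In case (b),
Lemma~\ref{lem:coefficients} gives \(G(\theta)\to1\), \(G(\gamma_k)\to1\),
\(g_0\to\frac12\), and \(g_k\to-1/(2\pi ik)\). Since \(z_1>\nu-1\), we have
\(\sum z_n^{-6}=O(d^{-5})\). Expanding the logarithm of \eqref{eq:product} for
fixed \(k\) yields
\[
 \chi_k=\exp\bigl(-2\pi ikm-2\pi^2k^2v+O(R^6/d^5)\bigr),
 \qquad R^6/d^5=O(d^{-1/2}).
\]
As \(\Lambda\) is bounded below, \eqref{eq:truncation} controls the tail of the
series uniformly, and (b) follows.

In case (c), Chebyshev's inequality shows that \(S-(\lceil m\rceil-m)\to0\) in
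probability. By Lemma~\ref{lem:flat} and \eqref{eq:first-step}, \(g\) stays
bounded and
\[
 0\le g(s)-s\le\E\bigl[1+(X_s^-+0.8)/\theta;\,X_s\le0\bigr].
\]
The right side tends to zero uniformly on \([s_0,1]\) for each \(s_0>0\). Hence
\(W=\lceil m\rceil-m+o(1)\).
\end{proof}

In (a), the additive constant moves from \(\frac14\) when
\(d\ll\delta/\sigma\) to \(\frac12\) when \(d\gg\delta/\sigma\). The case
\(d=1\) belongs to the setting of \citep{lotov1996}. In (c), the collapse to a
single change found in \citep{novoa2026} corresponds to the lowest step of a
staircase. A better optimizer then lengthens the expected lifetime appreciably
only if it brings \(m\) up to the next integer.

\section{Numerical illustration and deployment analysis}\label{sec:numerics}

By Theorem~\ref{thm:main}, a required expected horizon \(h\) is guaranteed if
\(h\le M-\varepsilon\) and excluded if \(h>M+\varepsilon\). For \(d\ge2\), at
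most one integer horizon is left undecided.

Table~\ref{tab:bounds} compares the bounds on the four configurations tabulated
in \citep{novoa2026}. The values of \(M\) come from the leading terms of
\eqref{eq:W}, with Debye's approximation for the Bessel functions in
\(\chi_k\). They are illustrative, and no proof depends on them.

\begin{table}[ht]
\caption{Bounds for \(\delta=1\), \(\epsilon_0=0.5\), and \(\sigma=0.1\). The
interval \([L,U]\) and the Monte Carlo means, with 95\% intervals from
\(30{,}000\) trajectories, are quoted from \citep{novoa2026}.}
\label{tab:bounds}
\centering
\begin{tabular}{@{}rccc@{}}
\toprule
\(d\) & \([L,U]\) in \eqref{eq:old} & \(M\pm\varepsilon\) in \eqref{eq:main}
& Monte Carlo\\
\midrule
2   & \([37.500,\ 123.637]\) & \(43.73\pm0.20\)  & \(43.612\pm0.438\)\\
10  & \([7.500,\ 17.241]\)   & \(8.96\pm0.10\)   & \(8.985\pm0.051\)\\
50  & \([1.500,\ 2.640]\)    & \(2.109\pm0.020\) & \(2.107\pm0.005\)\\
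100 & \([1.000,\ 1.138]\)    & \(1.066\pm0.010\) & \(1.068\pm0.003\)\\
\bottomrule
\end{tabular}
\end{table}

For \(d=2\), the width of the undecided range falls from about \(86\) to
\(0.4\), which is less than the width of the Monte Carlo interval. For
\(d=10\), the horizon \(h=10\) lies inside \([L,U]\) but above
\(M+\varepsilon\).

\section{Concluding remarks}\label{sec:conclusion}

Under isotropic Gaussian dynamics, the expected survival time of any acceptable
deployment is given by \eqref{eq:M} to within \(\min\{1/d,2\sigma/\delta\}\).
The same formula covers slowly changing environments, high dimensions, the
transition between them, and deployments next to the threshold.

The result has limits. We do not claim that the constants in \eqref{eq:main}
are optimal. When failure at the first change is almost certain, the interval
\eqref{eq:old} is exponentially narrow, and the two intervals should then be
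intersected. The series \eqref{eq:W} needs more terms as \(\epsilon_0\)
approaches \(\delta\). Finally, the proof uses rotational symmetry to reduce
the state at the boundary to a single phase. With anisotropic noise or
directional drift, the delay also depends on the crossing point, and our
argument does not apply as it stands.

\end{document}
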